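\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the universal approximation property of RBF neural networks with shifts}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} In this paper we give a direct proof of the universal approximation theorems of Ismayilova and Ismayilov for RBF (Radial Basis Function) neural networks with shifts. The proof uses only duality and textbook properties of the Fourier transform. It needs no integrability, boundedness or limit condition on the activation function, and it shows that a continuous activation function yields universal approximation if and only if it is nonconstant.

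\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

RBF neural networks are a standard tool for approximating functions of several variables. A hidden unit of such a network responds only to the Euclidean distance from the input $\bx\in\R^d$ to a point $\bc$, called its centroid. In the classical model the response is $g(\|\bx-\bc\|/\sigma)$, where $g$ is the activation function and $\sigma>0$ is a smoothing factor. Density theorems for this model were obtained by Park and Sandberg \cite{Park} for integrable kernels and by Liao, Fang and Nuttle \cite{Lia} for nonpolynomial kernels.

In 2023, Ismayilova and Ismayilov \cite{II} proposed to shift the distance instead of scaling it. Their networks compute the functions
\begin{equation*}
H(\bx)=\sum_{i=1}^{m}w_i\,g(\|\bx-\bc_i\|-\nu_i),\qquad m\in\mathbb{N},\ \ w_i,\nu_i\in\R,\ \ \bc_i\in\R^d. \tag{1.1}
\end{equation*}
Fix $d\geq1$, and call $g\in C(\R)$ \textit{universal} if the functions (1.1) are dense in $C(X)$ for every compact $X\subset\R^d$. The main results of \cite{II}, Theorems 2.1 and 2.2 there, say that each of the following conditions makes a continuous $g$ universal:

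\smallskip

(I) $g\not\equiv0$, $g\in L^p(\R)$ for some $1\leq p<\infty$, and $t^{d-1}g(t)$ is integrable on $[0,+\infty)$;

(II) $g$ is nonconstant, bounded, and has a limit at $+\infty$ or at $-\infty$.

\smallskip

\noindent The obviously necessary assumption $g\not\equiv0$ in (I) is left implicit in \cite{II}.

The proofs in \cite{II} have two stages, and each stage rests on an earlier density theorem. First, \cite{Park} or \cite{Lia} is used to approximate the target by a sum of radial functions. Then the profile of each summand is approximated by combinations of translates of $g$, by means of results from Schwartz's theory of mean-periodic functions \cite{Sch}.

In this paper we dispense with both stages. Case (I) takes a few lines, and one shift is enough for it. A second short argument, which does not depend on the first, covers (I), (II) and every other nonconstant continuous $g$ at once. It thus answers the question, raised in the introduction of \cite{II}, of which continuous activation functions are universal. The idea is that after smoothing and shifting we may suppose that $g'(0)\neq0$. The graph of $g(\|\bx\|)$ then has a conical tip at the origin, and this tip alone forces density. The behavior of $g$ at infinity plays no role.

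The individual tools are well known. The use of annihilating measures for neural networks goes back to Cybenko \cite{Cyb}, and smoothing the activation function is a device used by Leshno, Lin, Pinkus and Schocken \cite{Les}. Our proof for case (I) is the classical Fourier argument that a nonzero integrable function is not mean-periodic (see \cite{Sch,Pin}), applied in $\R^d$ instead of $\R$. Related Fourier criteria for the density of translates are due to Mhaskar and Micchelli \cite{MM}. Lemma 2.1 is a form of Porod's law from scattering theory \cite{Por}, and we prove it in full. Testing against powers of the Laplacian is an idea from the real Paley--Wiener theorems (see, e.g., \cite{Bang} and \cite[Theorem 3.1]{Pes}). To our knowledge, Theorem 2.2 and the use of the conical tip to prove it are new.

\bigskip

\begin{center}
{\large \textbf{2. Direct proofs of universal approximation}}
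\end{center}

We write $\widehat{\mu}(\xi)=\int e^{-i\bx\cdot\xi}\,d\mu(\bx)$ for the Fourier transform of a finite measure on $\R^d$, and likewise for integrable functions. By $C_c^\infty$ we denote the real-valued smooth functions with compact support. Besides the Plancherel formula and the Riemann--Lebesgue lemma, we use three standard facts.

\smallskip

(A) If a subspace of $C(X)$ is not dense, then some nonzero finite signed Borel measure on $X$ annihilates it (the Hahn--Banach and Riesz theorems).

(B) The Fourier transform of a nonzero compactly supported finite measure or integrable function is real analytic and not identically zero. Hence it is nonzero on a dense open subset of $\R^d$.

(C) For $a>0$ the Fourier transform of $e^{-a\|\bx\|}$ is the Poisson kernel $\kappa\,a\,(a^2+\|\xi\|^2)^{-(d+1)/2}$, where $\kappa>0$ depends only on $d$ (see \cite[Chapter I, Theorem 1.14]{SW}).

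\smallskip

We begin with case (I), in which the assumption $g\in L^p(\R)$ turns out to be superfluous.

\bigskip

\textbf{Theorem 2.1.} \textit{Let $g\in C(\R)$, $g\not\equiv0$, and let $t^{d-1}g(t)$ be integrable on $[0,+\infty)$. Then $g$ is universal.}

\bigskip

\textbf{Proof.} Choose $\nu$ with $g(-\nu)\neq0$ and put $K(\bx)=g(\|\bx\|-\nu)$. This function is continuous, even and not identically zero, and polar coordinates show that it is integrable. Hence $\widehat K\neq0$ on some ball. If a measure $\mu$ on a compact set $X$ annihilates all the functions $K(\bx-\bc)$, then $K*\mu=0$ and so $\widehat K\widehat\mu=0$. Thus $\widehat\mu$ vanishes on a ball, and $\mu=0$ by (B). Density follows from (A). \hfill$\square$

\bigskip

For an arbitrary $g$ we need to know what a conical tip contributes to the Fourier transform. This can be read off from the exponentials in (C).

\bigskip

\textbf{Lemma 2.1.} \textit{Let $h\in C_c^\infty(\R)$ and $K(\bx)=h(\|\bx\|)$. Then}
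\begin{equation*}
\|\xi\|^{d+1}\widehat K(\xi)\to-\kappa\,h'(0)\quad\text{as }\|\xi\|\to\infty.
\end{equation*}

\medskip

\textbf{Proof.} Solve the Vandermonde system $\sum_{j=1}^{d+2}a_j(-j)^k=h^{(k)}(0)$, $k=0,\dots,d+1$. Then
\begin{equation*}
h(t)=\sum_{j=1}^{d+2}a_je^{-jt}+\rho(t),
\end{equation*}
where $\rho$ is smooth, $\rho(0)=\dots=\rho^{(d+1)}(0)=0$, and $\rho$ and its derivatives decay exponentially at $+\infty$. Put $P(\bx)=\rho(\|\bx\|)$. By the chain rule, for $\bx\neq\mathbf{0}$ each partial derivative of $P$ of order $k\leq d+1$ is bounded by a constant times $\sum_{l=0}^{k}|\rho^{(l)}(\|\bx\|)|\,\|\bx\|^{l-k}$. This bound is $O(\|\bx\|^{d+2-k})$ near the origin and is exponentially small at infinity. Hence $P\in C^{d+1}(\R^d)$, and its derivatives of order at most $d+1$ are integrable. The Riemann--Lebesgue lemma, applied to those of order $d+1$, gives $\|\xi\|^{d+1}\widehat P(\xi)\to0$. By (C), it follows that $\|\xi\|^{d+1}\widehat K(\xi)\to\kappa\sum_j ja_j=-\kappa\,h'(0)$. \hfill$\square$

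\bigskip

The next theorem is our main result.

\bigskip

\textbf{Theorem 2.2.} \textit{A function $g\in C(\R)$ is universal if and only if it is nonconstant.}

\bigskip

\textbf{Proof.} A constant $g$ produces only constant networks, so it is not universal. Let $g$ be nonconstant, and suppose that it is not universal. By (A), there is a nonzero compactly supported measure $\mu$ such that
\begin{equation*}
\int g(\|\by-\bc\|-\nu)\,d\mu(\by)=0\quad\text{for all }\bc\in\R^d,\ \nu\in\R. \tag{2.1}
\end{equation*}

We first smooth $g$ and $\mu$. Since $g$ is a pointwise limit of its mollifications, $h=g*\varphi$ is nonconstant for some $\varphi\in C_c^\infty(\R)$. Translating $\varphi$ and multiplying it by a constant, we arrange that $h'(0)=-1$. Take any nonzero $\psi\in C_c^\infty(\R^d)$ and put $u=\mu*\psi\in C_c^\infty(\R^d)$. By (B), $\widehat u=\widehat\mu\widehat\psi$ is nonzero on a dense open set. Replace $\bc$ by $\bc-\bz$ in (2.1) and integrate against $\varphi(\nu)\psi(\bz)\,d\nu\,d\bz$. We obtain
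\begin{equation*}
\int h(\|\bx-\bc\|)\,u(\bx)\,d\bx=0\quad\text{for all }\bc\in\R^d. \tag{2.2}
\end{equation*}

We will use (2.2) only for $\bc\in\operatorname{supp}u$. It then involves only the values of $h$ on $[0,D]$, where $D$ is the diameter of $\operatorname{supp}u$. So take $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,D]$ and put $K(\bx)=(\chi h)(\|\bx\|)$. Then $K*u=0$ on $\operatorname{supp}u$. Every derivative of $u$ vanishes outside $\operatorname{supp}u$, so the Plancherel formula gives
\begin{equation*}
0=(2\pi)^d\int(K*u)\,(-\Delta)^nu\,d\bx=\int\|\xi\|^{2n}F(\xi)\,d\xi,\qquad n=0,1,2,\dots, \tag{2.3}
\end{equation*}
where $\Delta$ is the Laplacian and $F=\widehat K\,|\widehat u|^2$. The function $F$ is continuous and rapidly decreasing, and it is real because $K$ is real and even.

By Lemma 2.1, there is $T>0$ such that $\widehat K(\xi)>0$ for $\|\xi\|>T$. In this region $F$ is nonnegative and not identically zero. Therefore, by (2.3),
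\begin{equation*}
0<\int_{\|\xi\|>T}F\,d\xi\leq\int_{\|\xi\|>T}\Big(\frac{\|\xi\|}{T}\Big)^{2n}F\,d\xi
=-\int_{\|\xi\|<T}\Big(\frac{\|\xi\|}{T}\Big)^{2n}F\,d\xi .
\end{equation*}
The last integral tends to $0$ as $n\to\infty$ by dominated convergence. This is a contradiction. \hfill$\square$

\bigskip

\textbf{Corollary 2.1} (Ismayilova and Ismayilov \cite{II})\textbf{.} \textit{Let $g\in C(\R)$ satisfy} (I) \textit{or} (II)\textit{. Given $f\in C(\R^d)$, a compact set $X\subset\R^d$ and $\varepsilon>0$, there is a network $H$ of the form} (1.1) \textit{with $|f(\bx)-H(\bx)|<\varepsilon$ on $X$.}

\bigskip

\textbf{Proof.} A nonzero function in $L^p(\R)$, $p<\infty$, is nonconstant. So Theorem 2.2 applies in both cases. \hfill$\square$

\bigskip

The nonzero monotone activation functions of \cite[Corollary 2.1]{II} are covered by either of the two theorems. Note that Theorem 2.2 also applies to $g(t)=t^2$, $e^t$ and $\cos t$. The translates of each of these functions span a finite-dimensional space, so the two-stage method cannot treat them.

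\bigskip

\begin{center}
{\large \textbf{3. RBF networks with one fixed shift}}
\end{center}

In this section we ask whether all hidden units can share the same shift. For a fixed $\nu\in\R$ put
\begin{equation*}
\mathcal{H}(g,\nu)=\operatorname{span}\{g(\|\bx-\bc\|-\nu):\ \bc\in\R^d\}.
\end{equation*}
Under the hypotheses of Theorem 2.1, its proof shows that $\mathcal{H}(g,\nu)$ is dense in every $C(X)$ as soon as $g(-\nu)\neq0$. For smooth $g$, the proof of Theorem 2.2 gives a similar conclusion with no restriction on growth.

\bigskip

\textbf{Theorem 3.1.} \textit{Let $g\in C^\infty(\R)$ and $g'(-\nu)\neq0$. Then $\mathcal{H}(g,\nu)$ is dense in $C(X)$ for every compact $X\subset\R^d$.}

\bigskip

\textbf{Proof.} Suppose that a nonzero measure $\mu$ on $X$ annihilates $\mathcal{H}(g,\nu)$. Put $h(t)=-g(t-\nu)/g'(-\nu)$, and let $u=\mu*\psi$ as before. Then $h$ is smooth, $h'(0)=-1$, and (2.2) follows by integrating against $\psi(\bz)\,d\bz$ alone. The rest of the proof of Theorem 2.2 applies without change. \hfill$\square$

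\bigskip

The condition on the derivative cannot be omitted. For $g(t)=t^2$ the theorem gives density for every $\nu\neq0$, while $\mathcal{H}(g,0)$ contains only polynomials of degree at most two.

\bigskip

\textbf{Remark.} Our arguments depend on the freedom to move the centroids. Networks with finitely many fixed centroids, studied in \cite[Section 3]{II}, pose a separate problem, which we do not treat. For them it is not enough that $g$ be nonconstant: with $g(t)=e^t$ and $k$ fixed centroids, the networks (1.1) form a space of dimension at most $k$.

\begin{thebibliography}{99}

\bibitem{Bang} H. H. Bang, A property of infinitely differentiable functions, \textit{Proc. Amer. Math. Soc.} \textbf{108} (1990), 73--76.

\bibitem{Cyb} G. Cybenko, Approximation by superpositions of a sigmoidal function, \textit{Math. Control Signals Systems} \textbf{2} (1989), 303--314.

\bibitem{II} A. Ismayilova and M. Ismayilov, On the universal approximation property of radial basis function neural networks, arXiv:2304.02220 (2023).

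\bibitem{Les} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \textit{Neural Networks} \textbf{6} (1993), 861--867.

\bibitem{Lia} Y. Liao, S.-C. Fang and H. L. W. Nuttle, Relaxed conditions for radial-basis function networks to be universal approximators, \textit{Neural Networks} \textbf{16} (2003), 1019--1028.

\bibitem{MM} H. N. Mhaskar and C. A. Micchelli, Approximation by superposition of sigmoidal and radial basis functions, \textit{Adv. in Appl. Math.} \textbf{13} (1992), 350--373.

\bibitem{Park} J. Park and I. W. Sandberg, Approximation and radial-basis-function networks, \textit{Neural Computation} \textbf{5} (1993), 305--316.

\bibitem{Pes} I. Pesenson, Deconvolution of band limited functions on non-compact symmetric spaces, arXiv:1108.5634 (2011).

\bibitem{Pin} A. Pinkus, Density in approximation theory, \textit{Surv. Approx. Theory} \textbf{1} (2005), 1--45.

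\bibitem{Por} G. Porod, Die R\"ontgenkleinwinkelstreuung von dichtgepackten kolloiden Systemen I, \textit{Kolloid-Z.} \textbf{124} (1951), 83--114.

\bibitem{Sch} L. Schwartz, Th\'eorie g\'en\'erale des fonctions moyenne-p\'eriodiques, \textit{Ann. of Math.} \textbf{48} (1947), 857--929.

\bibitem{SW} E. M. Stein and G. Weiss, \textit{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.

\end{thebibliography}

\end{document}
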